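# THE THEOREMS OF WEIERSTRASS AND MORREY FOR INCOMPRESSIBLE MAPS WITH BOUNDED GRADIENTS, AND THE MULTIPLIER-PENALTY METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.**

Multiple integrals are studied under the constraint $\det Dy=1$, in any dimension $n\ge2$, for maps with uniformly bounded gradients. It is shown that quasiconvexity, tested with incompressible maps only, is equivalent to lower semicontinuity. For prescribed boundary values and an injective $C^1$ extremal with continuous multiplier, its uniform version and a coercive second variation are necessary and sufficient for a strong minimum with quadratic growth. For smooth data the multiplier-penalty functional then has a minimum also among compressible maps with Jacobians bounded in $W^{1,r}$, $r>n$. The penalty parameter needed is determined by a linear problem of Stokes type.

**TABLE OF CONTENTS**

1. Introduction
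2. Formulation of the Variational Problem
3. Cutting Off an Incompressible Map
4. Conditions for a Strong Minimum
5. The Variational Problem with the Constraint Released
6. Extension to Compressible Materials
7. Examples
8. References

APPENDIX - Properties of Maps Close to the Identity

## 1. INTRODUCTION.

The multiplier method of Hestenes (1969) and Powell (1969) removes a constraint by adding a linear and a quadratic term to the criterion. For optimal control problems Glad (1975) showed that the resulting functional has a local minimum once the penalty parameter passes a value fixed by a Riccati equation. His minimum is a weak one, since the derivatives of the perturbations must be small. As in Hestenes (1947), the argument also proves a sufficiency theorem for the original problem.

Much less is known when the constraint is a partial differential equation. The basic case is that of incompressible elasticity,

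$$\text{Minimize } J(y)=\int_\Omega W(x,y,Dy)\,dx\qquad\text{subject to } \det Dy=1,$$

with the augmented criterion

$$\bar J(y)=\int_\Omega\Big\{W(x,y,Dy)+p\,(\det Dy-1)+\frac c2(\det Dy-1)^2\Big\}dx .$$

Augmented criteria have long been used in computations for this problem, see Glowinski and Le Tallec (1982). Here a weak minimum is not enough, because a body can lower its energy by forming fine structure with small displacements and large strains.

For multiple integrals without constraints, Hestenes (1948) gave sufficient conditions for a strong minimum, using a convexity condition that is not necessary. The right condition is quasiconvexity, which Morrey (1952) proved equivalent to lower semicontinuity. Grabovsky and Mengesha (2007, 2009) proved the corresponding sufficiency theorem of Weierstrass type, conjectured by Ball (1998).

For the incompressible problem, necessary conditions are given by Fosdick and MacSithigh (1986). Ghoussoub et al (2020) and Bevan et al (2024) prove minimality under convexity conditions involving the pressure. Dolgopolik (2023) studies a different exact augmented functional for differential constraints. The quasiconvexity that is necessary, however, involves only incompressible test maps. To use it, one must give a map affine boundary values on a small cube and keep its Jacobian exactly one. Multiplying by a cut-off function produces a rough Jacobian, and such a Jacobian cannot in general be corrected by a bi-Lipschitz map, see Burago and Kleiner (1998) and McMullen (1998).

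This difficulty has been handled in special situations. Müller and Šverák (1999) treat laminates, Koumatos et al (2015) treat Sobolev exponents below the dimension, and Conti and Dolzmann (2015) obtain relaxation when the envelope is polyconvex. The closest result is that of Benešová and Kružík (2016), who cut off bi-Lipschitz maps of the plane, without a volume constraint.

In this report an incompressible cut-off is constructed in every dimension (Theorem 3). For maps with uniformly bounded gradients it gives

- Morrey's theorem under the constraint $\det Dy=1$ (Theorem 4),
- necessary and sufficient conditions for a $C^1$ extremal with continuous multiplier to be a strong minimum with quadratic growth, for prescribed boundary values (Theorem 6),
- the exact threshold for $c$, for smooth data and competitors with Jacobians bounded in $W^{1,r}$ (Theorem 7).

To my knowledge these results are new also for $n=2$. The gradient bound may be arbitrarily large, but it is used in the proofs. The problems for unbounded gradients, see Ball (2002), and for free boundaries are not settled here.

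The cut-off borrows from geometric topology. Pulling a map back by an immersion of a punctured torus is the idea of Kirby (1969), and the filling of the punctures is a form of the wrapping device in Edwards and Kirby (1971). Sullivan (1979) obtained Lipschitz bounds by using hyperbolic manifolds, see also Tukia and Väisälä (1981). Fathi (1980) treated measure preserving homeomorphisms, without bounds on derivatives. Here a self-similar immersion is used, and it gives a Lipschitz bound, exact preservation of volume and a linear energy estimate at the same time.

## 2. FORMULATION OF THE VARIATIONAL PROBLEM.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected Lipschitz domain. The function $W(x,y,F)$ and its first and second derivatives in $(y,F)$ are assumed continuous on $\bar\Omega\times\mathbb R^n\times\mathbb R^{n\times n}$. No growth condition is imposed, so any extension of an energy given for $\det F=1$ may be used. A locally Lipschitz map is *incompressible* if $\det Dy=1$ almost everywhere. We write $\|\cdot\|$ for the $L^2$ norm.

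A function $w$ is *incompressibly quasiconvex* at $F$, where $\det F=1$, if

$$\int\{w(F+D\varphi)-w(F)\}\,dx\ge0$$

for all compactly supported Lipschitz $\varphi$ with $\det(F+D\varphi)=1$.

The candidate $\bar y$ is assumed to be incompressible in $\Omega$ and to extend to a $C^1$ diffeomorphism of a neighbourhood of $\bar\Omega$. Taking $\bar y(x)$ as independent variable preserves the assumptions on $\Omega$ and $W$. We therefore let $\bar y=\mathrm{id}$. A map $y=\mathrm{id}+h$, and the perturbation $h$, are called *admissible* if $h$ is Lipschitz on $\mathbb R^n$ and vanishes outside $\Omega$.

It is assumed that there is a multiplier $p\in C(\bar\Omega)$ such that $H=W+p(\det F-1)$ satisfies the first order condition

$$\int_\Omega\{H_y(x,x,I)\cdot h+H_F(x,x,I):Dh\}\,dx=0$$

for all admissible $h$. For $\zeta=(h,G)$ put

$$E(x,\zeta)=H(x,x+h,I+G)-H(x,x,I)-H_y\cdot h-H_F:G ,$$

with the derivatives taken at $(x,x,I)$, and let $\mathcal E(h)=\int_\Omega E(x,h,Dh)\,dx$. Then

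$$\bar J(y)-\bar J(\bar y)=\mathcal E(h)+\frac c2\|\det Dy-1\|^2, \tag{1}$$

and $\bar J=J$ for incompressible maps. Taylor's formula gives, for bounded $\zeta$,

$$|E|\le C|\zeta|^2,\qquad |E_\zeta|\le C|\zeta|,\qquad |E(x,\zeta)-E(x',\zeta)|\le\omega(|x-x'|)\,|\zeta|^2, \tag{2}$$

where $\omega(0+)=0$. The quadratic part of $\mathcal E$ is the second variation $q(h)$, with symmetric bilinear form $q(h,k)$. We also write

$$\det(I+G)=1+\operatorname{tr}G+\Gamma(G),\qquad \Gamma(G)=O(|G|^2).$$

The conditions to be studied are the following, where $\nu>0$.

**(I)** $q(h)\ge\nu\|Dh\|^2$ for all $h\in H_0^1(\Omega;\mathbb R^n)$ with $\operatorname{div}h=0$.

**(II)** For every $x_0\in\Omega$ and every incompressible Lipschitz map $v$ of $\mathbb R^n$ that is the identity outside a bounded set,

$$\int\{W(x_0,x_0,Dv)-W(x_0,x_0,I)\}\,dx\ge\nu\|Dv-I\|^2 .$$

## 3. CUTTING OFF AN INCOMPRESSIBLE MAP.

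The construction passes through maps whose Jacobian is Lipschitz but not constant. Call a locally Lipschitz map $u$ on an open set *$L$-tame* if $\det Du$ is also locally Lipschitz and

$$|Du|\le L,\qquad \det Du\ge 1/L,\qquad |D\det Du|\le L .$$

Its distance from the identity is measured by

$$e_0(u)=|u-\mathrm{id}|+|\det Du-1|,\qquad e_1(u)=e_0(u)+|Du-I|,$$

$$N(u,U)=\big(\|e_0(u)\|_{L^\infty(U)},\ \|e_0(u)\|_{L^2(U)},\ \|e_1(u)\|_{L^2(U)}\big).$$

Inequalities between triples are read componentwise. If $\alpha$ is a local diffeomorphism and $u$ is close to the identity, the *pull-back* $u^\alpha(x)$ is the point near $x$ for which

$$\alpha(u^\alpha(x))=u(\alpha(x)).$$

By Lemma A.2 in the appendix, composition, inversion and pull-back preserve tameness and satisfy linear estimates in $N$.

We first construct an immersion that magnifies more and more as $x_n\downarrow0$. The points $(k,3)$ and $2^{-j}(k,3/2)$, where $k\in\mathbb Z^{n-1}$ and $j=0,1,\dots$, will be called *punctures*. They are given the radii $\rho=1/100$ and $\rho=2^{-j}/100$ respectively. Let $P$ be the half space $x_n>0$ with the closed ball of radius $\rho/8$ about each puncture removed. Put $\ell(x)=\min(1,x_n)$.

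**Theorem 1:** There is a smooth map $\alpha:P\to\mathbb R^n$, equal to the identity for $x_n\ge4$, such that

$$|\alpha(x)-x|+\ell\,|D\alpha|+\ell^2|D^2\alpha|+\ell^{-1}|(D\alpha)^{-1}|\le C .$$

**Proof.** Let $V=(\mathbb R^{n-1}/\mathbb Z^{n-1})\times\mathbb R$. Maps on $V$ are regarded as periodic maps on $\mathbb R^n$. The immersion theorem, Lemma A.5, is used three times.

First, there is an immersion $b:V\to\mathbb R^n$ with $Db$ homotopic to the constant $I$ through fields of invertible matrices. The immersion $b(2x)$ has the same property.

The derivatives of these two immersions can therefore be joined across $1\le x_n\le2$ by a field of invertible matrices. Hence there is an immersion $\beta$ of $V\setminus\{(0,3/2)\}$ into $\mathbb R^n$ with

$$\beta(x)=b(2x)\ \text{ near }\{x_n\le1\},\qquad \beta(x)=b(x)\ \text{ near }\{x_n\ge2\}.$$

Choose $M$ so that $|(M D\beta)^{-1}|\le1/2$ on the compact set where $1\le x_n\le5/2$ and the distance to $(0,3/2)$ is at least $1/800$.

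For $7/4<x_n<5/2$ the map $x+M\beta(x)$ is then an immersion into $V$, with derivative homotopic to $I$. Apply the lemma with target $V$ on $\{x_n>7/4\}\setminus\{(0,3)\}$, starting from the map obtained by cutting off the term $M\beta$. Lifting the homotopy gives an immersion $x+\gamma(x)$, where $\gamma$ is periodic, equals $M\beta$ near $\{x_n\le2\}$ and vanishes near $\{x_n\ge4\}$.

Now define

$$\alpha(x)=\begin{cases}x+\gamma(x),&x_n\ge2,\\ x+M\beta(2^jx),&2^{-j}\le x_n\le2^{1-j},\quad j\ge0.\end{cases}$$

Adjacent formulas agree near their common hyperplane. In the variable $z=2^jx$ the second formula reads $2^{-j}z+M\beta(z)$. On $P$ its first and second derivatives, and the inverse of its first derivative, are bounded independently of $j$. This gives the estimate. ∎

The immersion allows a map to be cut off along a hyperplane. Let $U_R$ be the set of points at distance more than $R$ from the complement of $U$.

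**Theorem 2:** There is a number $R=R(n)$, and for each $L$ there are $K$ and $\varepsilon>0$, with the following property. If $g$ is $L$-tame on an open set $U$ and $e_0(g)\le\varepsilon$, then there is a $K$-tame map $v$ on $U_R$ such that $v=\mathrm{id}$ for $x_n\le0$, $v=g$ for $x_n\ge R$, and

$$N(v,B(x,1)\cap U_R)\le K\,N(g,B(x,R)),\qquad x\in U_R . \tag{3}$$

**Proof.** The value of each map below at a point uses $g$ only within a distance depending on $n$. We take $R$ larger than these distances and make no further mention of the boundary of $U$. The letter $K$ denotes constants depending on $n$ and $L$, and $\varepsilon$ is taken small in terms of $n$ and $L$.

*Step 1. The pull-back.* Put $v_0=g^\alpha$ in the half space $x_n>0$, outside the closed balls of radius $\rho/4$ about the punctures. On a ball about $x$ whose radius is a small fixed multiple of $\ell(x)$, rescaled to unit size, Theorem 1 gives uniform bounds for $\alpha$. By Lemma A.2 the rescaled $v_0$ is $K$-tame there, and its triple is at most $K\,N(g,B(x,C))$. For $x_n\ge5$ we have $v_0=g$.

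*Step 2. Filling the holes.* At a puncture use coordinates in which the puncture is the origin and $\rho=1$. Let $u$ be $v_0$ in these coordinates, on $1/4<|x|<4$. Let $\tau(x)=2x$ and $\sigma(x)=\lambda(|x|)x$, where $\lambda$ is smooth and nondecreasing, equals $1$ on $[0,0.7]$ and equals $2$ on $[0.8,\infty)$. Both maps are diffeomorphisms. On $0.45<|x|<1.1$ form

$$\hat u=u\circ(u^\sigma)^{-1}\circ u^\tau .$$

We have $u^\sigma=u$ for $|x|<0.65$ and $u^\sigma=u^\tau$ for $|x|>0.85$. It follows that

$$\hat u(x)=u(x)\ \text{ for }|x|>0.9,\qquad \hat u(x)=\tfrac12u(2x)\ \text{ for }|x|<0.6 .$$

The formulas

$$v_1(x)=2^{-k}\hat u(2^kx),\qquad 2^{-k-1}\le|x|\le2^{-k},\quad k\ge0,$$

therefore agree near their common spheres, and agree with $u$ near $|x|=1$. Use them at every puncture and put $v_1=v_0$ in the rest of the half space.

Let $S$ be the closed set consisting of $\{x_n\le0\}$ and the punctures. Put $v_1=\mathrm{id}$ on $S$, and let $d(x)=\min(1,\operatorname{dist}(x,S))$. For $x\notin S$ consider

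$$v^x(\xi)=\frac{v_1(x+d(x)\xi)-x}{d(x)},\qquad|\xi|<1/4 .$$

Outside the filled balls $d$ is comparable to $\ell$. Inside such a ball every annulus carries a similar copy of the same map $\hat u$, to which Lemma A.2 applies. Hence, with $R_1=R_1(n)$,

$$v^x\text{ is $K$-tame},\qquad N(v^x,B(0,1/4))\le K\,N(g,B(x,R_1)). \tag{4}$$

In particular $|v_1-\mathrm{id}|\le K\varepsilon d$. Thus $v_1$ is locally Lipschitz also across $S$, with $|Dv_1|\le K$.

Take a Whitney covering of the complement of $S$ by balls $B_i=B(x_i,\rho_i)$, $\rho_i=d(x_i)/100$, such that the balls $20B_i$ have bounded overlap. The balls meeting a ball of radius 3 have bounded total volume. Multiplying the squared $L^2$ estimates in (4) by $|B_i|$ and summing gives

$$N(v_1,B(x,2))\le K\,N(g,B(x,R)). \tag{5}$$

*Step 3. Correcting the Jacobian.* The function $f_0=\det Dv_1$ only satisfies $|Df_0|\le K/d$. We make it equal to one near $S$.

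Write $h=v_1-\mathrm{id}$. The Piola identity gives

$$f_0-1=\operatorname{div}Y,\qquad Y=\int_0^1\operatorname{adj}(I+tDh)\,h\,dt,\qquad|Y|\le K|h| . \tag{6}$$

Let $\chi_i$ be a smooth partition of unity subordinate to the $B_i$, with $|D\chi_i|\le C/\rho_i$. Let $\theta_i$ be a fixed bump function, rescaled to have support in $B_i$ and integral one. Put

$$m_{ij}=\int(\chi_iD\chi_j-\chi_jD\chi_i)\cdot Y\,dx,\qquad \phi_i=\chi_i(f_0-1)-\frac12\sum_jm_{ij}(\theta_i+\theta_j).$$

Then $m_{ij}=-m_{ji}$, and $\sum_jm_{ij}=\int\chi_i(f_0-1)\,dx$ by (6). Consequently $\phi_i$ is supported in $4B_i$ and

$$\int\phi_i\,dx=0,\qquad\sum_i\phi_i=f_0-1\quad\text{outside }S.$$

Lemma A.4, rescaled, gives fields $X_i$ supported in $5B_i$ with $\operatorname{div}X_i=\phi_i$.

Each function $|m_{ij}|(\theta_i+\theta_j)$ is bounded by $K$ times the mean of $|h|/\rho_i$ over $B_i$. By (4) and Lemma A.4, the $L^s$ means of $|\phi_i|$ and $|X_i|/\rho_i$ over $5B_i$ are therefore at most

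$$K\|e_0(g)\|_{L^s(B(x_i,R_1))},\qquad s=2,\infty. \tag{7}$$

For $s=2$ the same bound holds for $|DX_i|$. Moreover $|\phi_i|+\rho_i|D\phi_i|\le K$, so $|DX_i|\le K$.

Let $\mathcal I$ be the set of indices with $(x_i)_n\le6$, and put

$$X=\sum_{i\in\mathcal I}X_i,\qquad f_1=1+\sum_{i\notin\mathcal I}\phi_i .$$

We have $|X|\le K\varepsilon d$ and $|DX|\le K$. So $X$ is Lipschitz and vanishes on $S$ and for $x_n\ge7$. Also $\operatorname{div}X=f_0-f_1$ almost everywhere. Since $d(x_i)=1$ for $i\notin\mathcal I$, the function $f_1$ is Lipschitz with constant $K$.

With $f_t=(1-t)f_0+tf_1$, the fields $b_t=X/f_t$ vanish on $S$ and elsewhere satisfy

$$|Db_t|\le K(|DX|+|X|/d)\le K .$$

Lemma A.3 gives a map $\psi$, equal to the identity where $X=0$, such that $v=v_1\circ\psi$ has Jacobian $f_1$. Thus $v$ is $K$-tame and has the required values on both sides of the layer.

Summing (7) in the same way as in (5), we find that the $L^s(B(x,2))$ norms of $X$ and $f_1-1$ are at most $K\|e_0(g)\|_{L^s(B(x,R))}$. For $s=2$ this holds also for $Db_t$. Together with (5) and the estimates in Lemma A.3, this proves (3). ∎

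We can now prove the cut-off theorem. The essential point is that $K$ does not depend on the thickness of the layer.

**Theorem 3:** For each $L$ there is $K=K(n,L)$ with the following property. For any concentric parallel open cubes $Q'\Subset Q$ there are $\varepsilon>0$ and $C$ such that, if $g$ is incompressible on $Q$ with $|Dg|\le L$ and $|g-\mathrm{id}|\le\varepsilon$, then there is an incompressible homeomorphism $v$ of $\mathbb R^n$ with

$$v=g\ \text{ on }Q',\qquad v=\mathrm{id}\ \text{ outside }Q,\qquad|Dv|\le K,$$

$$\int_{Q\setminus Q'}|Dv-I|^2dx\le K\int_{Q\setminus Q'}|Dg-I|^2dx+C\int_Q|g-\mathrm{id}|^2dx . \tag{8}$$

**Proof.** Conjugate by a dilation so that the distance between the boundaries of the cubes is $10nR$. This changes neither the gradient nor the Jacobian, so $g$ is $L$-tame.

Apply Theorem 2 successively for the $2n$ faces of $Q$. Each time use the parallel hyperplane at depth $5nR$, with $x_n$ increasing inwards. The result $w$ is $K$-tame and is defined at depth more than $2nR$ in $Q$. It equals $g$ at depth more than $(5n+1)R$. By (3), a region where the map is the identity shrinks by at most $R$ in each later step. Hence $w=\mathrm{id}$ at depth less than $3nR$, and $w$ can be extended by the identity to $\mathbb R^n$. With $A=Q\setminus\bar Q'$, repeated use of (3) and summation over unit balls give

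$$N(w,A)\le K\,N(g,A).$$

Here $K$ depends only on $n$ and $L$, and $e_0(g)=|g-\mathrm{id}|$.

The function $f=\det Dw-1$ is supported in a fixed compact subset of the connected set $A$. Its integral is zero, since $w=\mathrm{id}$ near $\partial Q$. Since $|f|\le K\varepsilon$ and $|Df|\le K$, its $C^{1/2}$ norm is at most $K\varepsilon^{1/2}$. Lemma A.4 gives a field $X$ supported in $A$ with

$$\operatorname{div}X=f,\qquad\|X\|_{C^1}\le C\varepsilon^{1/2},\qquad\|X\|_{H^1}\le C\|g-\mathrm{id}\|_{L^2(Q)} .$$

Use Lemma A.3 with $f_0=1+f$ and $f_1=1$. For small $\varepsilon$ the fields $b_t$ have Lipschitz constant at most one. The map $\psi$ then has a gradient bound depending only on $n$, is the identity outside $A$, and satisfies $\|D\psi-I\|\le C\|g-\mathrm{id}\|_{L^2(Q)}$. The map $v=w\circ\psi$ has all the stated properties. It is a homeomorphism by Lemma A.1. ∎

A first consequence is the incompressible version of Morrey's theorem. Only continuity of $W$ is needed for it.

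**Theorem 4:** The following statements are equivalent.

(a) $W(x,y,\cdot)$ is incompressibly quasiconvex at every $F$ with $\det F=1$, for all $x\in\Omega$ and $y\in\mathbb R^n$.

(b) $J(y)\le\liminf J(y_j)$ whenever the $y_j$ are incompressible on $\Omega$, have uniformly bounded gradients and converge uniformly to $y$.

**Proof.** Assume (a). By weak continuity of the determinant, $y$ is incompressible. Let $Q$ be the unit cube centred at the origin, fix $\theta\in(0,1)$ and choose $Q'$ with $|Q\setminus Q'|=\theta$. Let $x_0$ be a point of differentiability of $y$ and a Lebesgue point of $Dy$, and put $F=Dy(x_0)$. The maps

$$g_j(\xi)=\delta^{-1}F^{-1}\big(y_j(x_0+\delta\xi)-y(x_0)\big),\qquad\xi\in Q,$$

are incompressible, with a gradient bound independent of $x_0$, $\delta$ and $j$. If $\delta$ is small and then $j$ is large, Theorem 3 applies and gives maps $v_j$. Use $F(v_j-\mathrm{id})$ as test function in (a). Since $|Dv_j|\le K$, we get

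$$\int_QW(x_0,y(x_0),F\,Dg_j)\,d\xi\ge W(x_0,y(x_0),F)-C\theta,$$

with $C$ independent of $\theta$ and $x_0$. For all sufficiently small cubes $Q_\delta=x_0+\delta Q$ it follows that

$$\liminf_j\int_{Q_\delta}W(x,y_j,Dy_j)\,dx\ge\int_{Q_\delta}W(x,y,Dy)\,dx-(C+1)\theta|Q_\delta| .$$

By Vitali's theorem, finitely many disjoint cubes of this kind cover $\Omega$ except for measure $\theta$. The integrands are bounded, so (b) follows when $\theta\to0$.

Assume (b). Let $\varphi$ be a test function at $F$, scaled to have support in $Q$ and then extended periodically. Let $y=y_0+F(x-x_0)$. Put $y_j=y+(\delta/j)\varphi(j(x-x_0)/\delta)$ in $Q_\delta$, for odd $j$, and $y_j=y$ elsewhere. Apply (b), divide by $|Q_\delta|$ and let $\delta\to0$. This gives (a) at $(x_0,y_0,F)$. ∎

## 4. CONDITIONS FOR A STRONG MINIMUM.

The energy estimate (8) converts condition (II) into an inequality of Gårding type.

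**Theorem 5:** Suppose that (II) holds. For every $\kappa<\nu$ and $L$ there are $\varepsilon>0$ and $C$ such that

$$\mathcal E(h)\ge\kappa\|Dh\|^2-C\|h\|^2$$

for all admissible incompressible $y=\mathrm{id}+h$ with $|Dy|\le L$ and $|h|\le\varepsilon$.

**Proof.** Fix $\eta\in(0,1)$. Divide $\mathbb R^n$ into equal cubes $Q$, so small that $\omega\le\eta$ in (2) for points in the same cube. Let $Q'$ be concentric with $Q$, with $|Q\setminus Q'|=\eta|Q|$. By averaging over translations, the grid can be placed so that

$$\sum_Q\int_{Q\setminus Q'}|Dh|^2dx\le\eta\|Dh\|^2 . \tag{9}$$

In each cube that meets $\Omega$ choose $x_Q\in Q\cap\Omega$, and put $E_Q(G)=E(x_Q,0,G)$. From (2) and Young's inequality,

$$\mathcal E(h)\ge\sum_Q\int_QE_Q(Dh)\,dx-2\eta\|Dh\|^2-C\|h\|^2 .$$

Let $v$ be given by Theorem 3 for $g=y$ on $Q$. Since $\det Dv=1$ and $\int(Dv-I)\,dx=0$, condition (II) says that

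$$\int_QE_Q(Dv-I)\,dx\ge\nu\int_Q|Dv-I|^2dx\ge\nu\int_{Q'}|Dh|^2dx .$$

On $Q'$ we have $Dv-I=Dh$. On $Q\setminus Q'$ use (2) and (8). The result is

$$\int_QE_Q(Dh)\,dx\ge\nu\int_Q|Dh|^2dx-K_1\int_{Q\setminus Q'}|Dh|^2dx-C\int_Q|h|^2dx .$$

The constant $K_1$ is independent of $\eta$, because $K$ is. Sum over the cubes, use (9), and choose $\eta$ so that $(K_1+2)\eta\le\nu-\kappa$. ∎

The term $C\|h\|^2$ is removed by condition (I). The argument is indirect, in the manner of Hestenes (1947) and Grabovsky and Mengesha (2007).

**Theorem 6:** Under the assumptions of Section 2, conditions (I) and (II) hold if and only if the following is true. For every $\kappa<\nu$ and every $L$ there is $\varepsilon>0$ such that

$$J(y)\ge J(\bar y)+\kappa\|Dy-D\bar y\|^2 \tag{10}$$

for all admissible incompressible $y$ with $|Dy|\le L$ and $|y-\bar y|\le\varepsilon$.

**Proof.** Let $\mathcal D$ be the space of smooth divergence free fields with compact support in $\Omega$. It is dense among the divergence free fields in $H^1_0$, see Galdi (2011).

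*Necessity.* The flow $\Phi_t$ of $\chi\in\mathcal D$ is admissible and incompressible. By (1),

$$J(\Phi_t)-J(\bar y)=t^2q(\chi)+o(t^2).$$

Hence (10) gives $q(\chi)\ge\kappa\|D\chi\|^2$ for all $\kappa<\nu$, and (I) follows. For $v$ as in (II), insert $y(x)=x_0+\delta v((x-x_0)/\delta)$ in (10). Dividing by $\delta^n$ and letting $\delta\to0$, and then $\kappa\to\nu$, gives (II).

*Sufficiency.* Suppose that (10) fails for some $\kappa<\nu$ and $L$. Then there are admissible incompressible maps $y_j=\mathrm{id}+h_j$ with $|Dy_j|\le L$, with $h_j\to0$ uniformly, and with

$$\mathcal E(h_j)<\kappa a_j^2,\qquad a_j=\|Dh_j\|>0 .$$

Fix $\kappa'\in(\kappa,\nu)$, and let $C$ be the constant of Theorem 5 for $\kappa'$ and $2L$. That theorem gives $(\kappa'-\kappa)a_j^2\le C\|h_j\|^2$, so $a_j\to0$.

After passing to a subsequence, $h_j/a_j$ converges to some $\varphi$, weakly in $H^1_0$ and strongly in $L^2$. The function $\operatorname{div}h_j=-\Gamma(Dh_j)$ has $L^1$ norm $O(a_j^2)$. Hence $\operatorname{div}\varphi=0$.

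Take $\chi\in\mathcal D$, with flow $\Phi_t$, and put

$$h_j'=\Phi_{-a_j}\circ y_j-\mathrm{id},\qquad k_j=h_j-h_j' .$$

The maps $\mathrm{id}+h'_j$ are admissible and incompressible, and Theorem 5 applies to them for large $j$. Further, $k_j=a_j\,\chi\circ y_j+O(a_j^2)$ in $W^{1,\infty}$. So $k_j\to0$ in $W^{1,\infty}$ and $k_j/a_j\to\chi$ in $H^1$. By Lemma A.6 and Theorem 5,

$$\mathcal E(h_j)\ge\kappa'\|Dh_j'\|^2-C\|h'_j\|^2+2q(h_j',k_j)+q(k_j)+o(a_j^2).$$

Divide by $a_j^2$ and let $j\to\infty$. This gives

$$\kappa\ge\kappa'\big(1-2\langle D\varphi,D\chi\rangle+\|D\chi\|^2\big)-C\|\varphi-\chi\|^2+2q(\varphi-\chi,\chi)+q(\chi).$$

Finally let $\chi\to\varphi$ in $H^1_0$ and use (I). We obtain

$$\kappa\ge\kappa'(1-\|D\varphi\|^2)+\nu\|D\varphi\|^2\ge\kappa',$$

which is a contradiction. ∎

## 5. THE VARIATIONAL PROBLEM WITH THE CONSTRAINT RELEASED.

We now let $y$ violate the constraint and ask which values of $c$ make $\bar y$ a minimum of $\bar J$. In this section $\partial\Omega$, $W$ and $p$ are assumed smooth, and a number $r$ with $n<r<\infty$ is fixed.

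Suppose that (I) holds. For $f\in L^2(\Omega)$ with mean zero, the problem

$$\operatorname{div}X=f,\qquad 2q(X,k)+\int_\Omega\pi\operatorname{div}k\,dx=0\quad\text{for all }k\in H_0^1 \tag{11}$$

has a unique solution $X=Tf\in H_0^1$, with $\pi$ of mean zero. By Lemma A.7,

$$\|DX\|+\|\pi\|\le C_1\|f\|,\qquad\|X\|_{W^{2,r}}+\|\pi\|_{W^{1,r}}\le C_1\|f\|_{W^{1,r}} . \tag{12}$$

This linear problem takes the place of the Riccati equation in Glad (1975). Define the finite number

$$c_0=\sup_{f\ne0}\frac{-2q(Tf)}{\|f\|^2}.$$

**Theorem 7:** Suppose that the data are smooth and that (I) and (II) hold. If $c>c_0$, there is $\kappa>0$ with the following property. For every $L$ there is $\varepsilon>0$ such that

$$\bar J(y)\ge\bar J(\bar y)+\kappa\|Dy-D\bar y\|^2$$

for all admissible $y$ with

$$|y-\bar y|\le\varepsilon,\qquad|Dy|\le L,\qquad\|\det Dy-1\|_{W^{1,r}(\Omega)}\le L .$$

If $c<c_0$, then $\bar y$ is not even a weak local minimum of $\bar J$.

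**Proof.** If $c<c_0$, the second variation $q(h)+\frac c2\|\operatorname{div}h\|^2$ of $\bar J$ is negative for some $h=Tf$. It is then negative for some smooth $h$ with compact support. This proves the last statement.

Let $c>c_0$. Consider a sequence of admissible maps $y=\mathrm{id}+h$ that satisfy the two bounds involving $L$, with $h\to0$ uniformly. The index is suppressed, and $o(\cdot)$ refers to this sequence. Put $a=\|Dh\|$ and $f=\det Dy-1$. Then $f$ has mean zero and $\|f\|=O(a)$. By the identity (6), $f\to0$ as a distribution. The bound in $W^{1,r}$ then gives $f\to0$ uniformly.

Following Dacorogna and Moser (1990), we solve

$$X=T\big(f-\Gamma(DX)\big) \tag{13}$$

by contraction. Use the closed subset of $H^1_0$ defined by

$$\|X\|_{W^{2,r}}\le C_1(L+1),\qquad\|DX\|\le2C_1\|f\| .$$

On this set $\sup|DX|=o(1)$, by compact embedding. The function $\Gamma(DX)$ has mean zero and $W^{1,r}$ norm $o(1)$, and

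$$\|\Gamma(DX)-\Gamma(DX')\|\le o(1)\,\|DX-DX'\| .$$

By (12), the right side of (13) is eventually a contraction of the set into itself. Let $X$ be its fixed point. The corresponding $\pi$ is bounded in $W^{1,r}$ and tends to zero in $L^2$, hence uniformly.

The map $\psi=\mathrm{id}+X$, extended by the identity, is a bi-Lipschitz homeomorphism with $\det D\psi=\det Dy$. Therefore $g=y\circ\psi^{-1}$ is admissible and incompressible. It tends uniformly to the identity, and eventually $|Dg|\le2L$. Write

$$h=k+X,\qquad k=(g-\mathrm{id})\circ\psi .$$

Lemma A.6 gives

$$\mathcal E(h)=\mathcal E(k)+2q(k,X)+q(X)+o(a^2).$$

We estimate the three terms in turn.

Since $\psi\to\mathrm{id}$ and $D\psi\to I$ uniformly, (2) and a change of variables give $\mathcal E(k)=\mathcal E(g-\mathrm{id})+o(a^2)$. By Theorem 6, eventually $\mathcal E(g-\mathrm{id})\ge\frac\nu2\|Dg-I\|^2$.

Since $y$ and $\psi$ have the same Jacobian, $\operatorname{div}k=\Gamma(DX)-\Gamma(Dh)$. This function has $L^1$ norm $O(a^2)$, so (11) gives $q(k,X)=o(a^2)$.

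Finally, the definition of $c_0$ gives

$$q(X)\ge-\frac{c_0}2\|f-\Gamma(DX)\|^2=-\frac{c_0}2\|f\|^2+o(a^2).$$

Inserting these estimates in (1), we get

$$\bar J(y)-\bar J(\bar y)\ge\frac\nu2\|Dg-I\|^2+\frac{c-c_0}2\|f\|^2+o(a^2).$$

Eventually $a\le2\|Dg-I\|+2C_1\|f\|$. The right side is thus eventually at least $\kappa a^2$, where $\kappa>0$ depends only on $\nu$, $c-c_0$ and $C_1$. The sequence was arbitrary, so the theorem follows. ∎

Note that $c_0$ does not depend on $L$. Within this class, large strains require no more penalty than infinitesimal ones.

## 6. EXTENSION TO COMPRESSIBLE MATERIALS.

Suppose now that the constraint is $\det Dy>0$ and that $W$ is defined only for $\det F>0$. It may tend to infinity in any way as $\det F\to0$. Call a locally Lipschitz map *$L$-regular* if $|Dy|\le L$ and $\det Dy\ge1/L$, and *regular* if this holds for some $L$. Take $p=0$. Let (I') be condition (I) for all $h\in H_0^1$, and let (II') be condition (II) for all regular $v$ that are the identity outside a bounded set.

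**Theorem 3':** Theorem 3 holds with $g$ assumed $L$-regular instead of incompressible, and with the conclusion that $v$ is $K$-regular instead of incompressible.

**Theorem 4':** $J$ is lower semicontinuous along all uniformly convergent sequences that are $L$-regular for a common $L$, if and only if each $W(x,y,\cdot)$ satisfies the quasiconvexity inequality at every $F$ with $\det F>0$, for all compactly supported $\varphi$ such that $Fx+\varphi$ is regular.

**Theorem 6':** Conditions (I') and (II') hold if and only if, for every $\kappa<\nu$ and $L$, inequality (10) holds for all admissible $L$-regular $y$ that are sufficiently close to $\bar y$ in the uniform norm.

**Proof.** Replace "tame" by "regular" and put $e_0(u)=|u-\mathrm{id}|$. Lemmas A.1 and A.2 remain valid with the same proofs. Omit Step 3 of Theorem 2 and the final correction in Theorem 3. This gives Theorem 3'.

The proofs of Theorems 4, 5 and 6 now apply, with $\mathcal D$ the space of all smooth fields with compact support in $\Omega$. For a given $L$, all deformation gradients that occur lie in one compact subset of $\{\det F>0\}$. Outside this set $W$ may be changed so that it is defined for all matrices, and then (2) and Lemma A.6 are available. ∎

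For $n=2$, Theorem 4' is essentially the result of Benešová and Kružík (2016).

## 7. EXAMPLES.

Two simple cases illustrate the number $c_0$. In both, $\Omega$ is smooth, $\bar y=\mathrm{id}$, $p=0$, and (II) holds with $\nu=1/2$.

**Example 1.** A neo-Hookean body in a repelling field. Let

$$W=\tfrac12|F|^2-\tfrac\gamma2|y-x|^2,\qquad q(h)=\tfrac12\|Dh\|^2-\tfrac\gamma2\|h\|^2 .$$

Let $\lambda_D$ and $\lambda_S$ be the first Dirichlet eigenvalues of the Laplace and Stokes operators. Condition (I) holds for some $\nu>0$ exactly when $\gamma<\lambda_S$. The form $q$ is nonnegative on all of $H_0^1$ exactly when $\gamma\le\lambda_D$. Hence

$$c_0\le0\ \text{ for }\gamma\le\lambda_D,\qquad0<c_0<\infty\ \text{ for }\lambda_D<\gamma<\lambda_S .$$

For the unit disc the second range is approximately $5.78<\gamma<14.68$. There the body is stable only because it is incompressible.

**Example 2.** The bound on the Jacobian. Let

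$$W=\tfrac12|F|^2-\tfrac\gamma2(\det F-1)^2,\qquad\gamma>1 .$$

The second variation of $\bar J$ is

$$\tfrac12\|Dh\|^2+\tfrac{c-\gamma}2\|\operatorname{div}h\|^2 .$$

In $H_0^1$ we have $\|Dh\|\ge\|\operatorname{div}h\|$, with equality for gradients. Thus $c_0=\gamma-1$.

Let $\gamma-1<c<\gamma$, and take a smooth $\varphi$ with compact support and $\det D\varphi\not\equiv0$. For large $t$,

$$\tfrac{t^2}2\|D\varphi\|^2-\tfrac{\gamma-c}2\|\det(I+tD\varphi)-1\|^2<0 .$$

As $\delta\to0$, the maps $x+\delta t\varphi((x-x_0)/\delta)$ have bounded gradients and tend uniformly to $\bar y$, but they lower $\bar J$. The bound on the Jacobian in Theorem 7 can therefore not simply be omitted.

## 8. REFERENCES.

Agmon, S., Douglis, A., Nirenberg, L. (1964): Estimates near the Boundary for Solutions of Elliptic Partial Differential Equations Satisfying General Boundary Conditions II, Comm. Pure Appl. Math., Vol. 17.

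Ball, J.M. (1998): The Calculus of Variations and Materials Science, Quart. Appl. Math., Vol. 56.

Ball, J.M. (2002): Some Open Problems in Elasticity, in Geometry, Mechanics, and Dynamics, Springer.

Benešová, B., Kružík, M. (2016): Characterization of Gradient Young Measures Generated by Homeomorphisms in the Plane, ESAIM Control Optim. Calc. Var., Vol. 22.

Bevan, J., Kružík, M., Valdman, J. (2024): New Applications of Hadamard-in-the-mean Inequalities to Incompressible Variational Problems, arXiv:2412.18467.

Burago, D., Kleiner, B. (1998): Separated Nets in Euclidean Space and Jacobians of biLipschitz Maps, Geom. Funct. Anal., Vol. 8.

Conti, S., Dolzmann, G. (2015): On the Theory of Relaxation in Nonlinear Elasticity with Constraints on the Determinant, Arch. Ration. Mech. Anal., Vol. 217.

Costabel, M., McIntosh, A. (2010): On Bogovskiĭ and Regularized Poincaré Integral Operators for de Rham Complexes on Lipschitz Domains, Math. Z., Vol. 265.

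Dacorogna, B., Moser, J. (1990): On a Partial Differential Equation Involving the Jacobian Determinant, Ann. Inst. H. Poincaré Anal. Non Linéaire, Vol. 7.

Dolgopolik, M.V. (2023): Exact Augmented Lagrangians for Constrained Optimization Problems in Hilbert Spaces II: Applications, arXiv:2305.03897.

Edwards, R.D., Kirby, R.C. (1971): Deformations of Spaces of Imbeddings, Ann. of Math., Vol. 93.

Eliashberg, Y., Mishachev, N. (2002): Introduction to the h-Principle, American Mathematical Society.

Fathi, A. (1980): Structure of the Group of Homeomorphisms Preserving a Good Measure on a Compact Manifold, Ann. Sci. École Norm. Sup., Vol. 13.

Fosdick, R.L., MacSithigh, G.P. (1986): Minimization in Incompressible Nonlinear Elasticity Theory, J. Elasticity, Vol. 16.

Galdi, G.P. (2011): An Introduction to the Mathematical Theory of the Navier-Stokes Equations, 2nd ed., Springer, Chapter III.

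Ghoussoub, N., Kim, Y.-H., Lavenant, H., Palmer, A.Z. (2020): Hidden Convexity in a Problem of Nonlinear Elasticity, arXiv:2004.10287.

Glad, T. (1975): Extension of the Combined Multiplier-Penalty Function Method to Optimal Control Problems, Report 7511, Department of Automatic Control, Lund Institute of Technology.

Glowinski, R., Le Tallec, P. (1982): Numerical Solution of Problems in Incompressible Finite Elasticity by Augmented Lagrangian Methods I, SIAM J. Appl. Math., Vol. 42.

Grabovsky, Y., Mengesha, T. (2007): Direct Approach to the Problem of Strong Local Minima in Calculus of Variations, Calc. Var. Partial Differential Equations, Vol. 29.

Grabovsky, Y., Mengesha, T. (2009): Sufficient Conditions for Strong Local Minima: the Case of $C^1$ Extremals, Trans. Amer. Math. Soc., Vol. 361.

Hestenes, M.R. (1947): An Indirect Sufficiency Proof for the Problem of Bolza in Nonparametric Form, Trans. Amer. Math. Soc., Vol. 62.

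Hestenes, M.R. (1948): Sufficient Conditions for Multiple Integral Problems in the Calculus of Variations, Amer. J. Math., Vol. 70.

Hestenes, M.R. (1969): Multiplier and Gradient Methods, J. Optim. Theory Appl., Vol. 4.

Kirby, R.C. (1969): Stable Homeomorphisms and the Annulus Conjecture, Ann. of Math., Vol. 89.

Koumatos, K., Rindler, F., Wiedemann, E. (2015): Differential Inclusions and Young Measures Involving Prescribed Jacobians, SIAM J. Math. Anal., Vol. 47.

McMullen, C.T. (1998): Lipschitz Maps and Nets in Euclidean Space, Geom. Funct. Anal., Vol. 8.

Morrey, C.B. (1952): Quasi-convexity and the Lower Semicontinuity of Multiple Integrals, Pacific J. Math., Vol. 2.

Moser, J. (1965): On the Volume Elements on a Manifold, Trans. Amer. Math. Soc., Vol. 120.

Müller, S., Šverák, V. (1999): Convex Integration with Constraints and Applications to Phase Transitions and Partial Differential Equations, J. Eur. Math. Soc., Vol. 1.

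Powell, M.J.D. (1969): A Method for Nonlinear Constraints in Minimization Problems, in Fletcher, R., ed.: Optimization, Academic Press.

Reshetnyak, Yu.G. (1989): Space Mappings with Bounded Distortion, American Mathematical Society.

Sullivan, D. (1979): Hyperbolic Geometry and Homeomorphisms, in Geometric Topology, Academic Press.

Tukia, P., Väisälä, J. (1981): Lipschitz Approximation and Quasiconformal Extension, Ann. Acad. Sci. Fenn. Ser. A I Math., Vol. 6.

## APPENDIX - Properties of Maps Close to the Identity.

The auxiliary results used above are gathered here. Lemmas A.4 and A.5 are quoted from the literature. The others follow by standard arguments, which are included.

**Lemma A.1.** Let $u$ be locally Lipschitz on an open set $U$, with $|Du|\le L$, $\det Du\ge1/L$ and $|u-\mathrm{id}|\le\varepsilon$. Then every point of $U_{2\varepsilon}$ has exactly one preimage. The inverse is locally Lipschitz on $U_{2\varepsilon}$, with a bound depending only on $n$ and $L$.

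**Proof.** All preimages of $z\in U_{2\varepsilon}$ lie in $B(z,2\varepsilon)$, and the degree of $u$ at $z$ on this ball is one. A nonconstant map of bounded distortion is discrete and open, with positive local index, see Reshetnyak (1989). So there is exactly one preimage. The inverse of a quasiconformal homeomorphism is in $W^{1,n}_{\rm loc}$, with derivative $(Du)^{-1}\circ u^{-1}$, and this is bounded. ∎

**Lemma A.2.** Let $U'\Subset U$ be bounded open sets. There are $K$ and $\varepsilon>0$, depending only on $L$, $U$ and $U'$, such that the following holds for $L$-tame maps with $e_0\le\varepsilon$.

(a) If $u$ and $w$ are defined on $U$, then $u\circ w$ and $u^{-1}$ are $K$-tame on $U'$, and

$$N(u\circ w,U')\le K\big(N(u,U)+N(w,U)\big),\qquad N(u^{-1},U')\le K\,N(u,U).$$

(b) If $\alpha:U\to\mathbb R^n$ is $C^2$ with $|D\alpha|,|D^2\alpha|,|(D\alpha)^{-1}|\le L$, and $u$ is defined on $\alpha(U)$, then $u^\alpha$ is well defined and $K$-tame on $U'$, and

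$$N(u^\alpha,U')\le K\,N(u,\alpha(U)).$$

**Proof.** (a) By Lemma A.1 the maps are injective and locally bi-Lipschitz away from $\partial U$, so the chain rule holds almost everywhere. The new Jacobians are $(\det Du)\circ w\cdot\det Dw$ and $1/(\det Du)\circ u^{-1}$, which gives tameness. For $i=0,1$,

$$e_i(u\circ w)\le K\big(e_i(u)\circ w+e_i(w)\big),\qquad e_i(u^{-1})\le K\,e_i(u)\circ u^{-1}.$$

A change of variables gives the estimates.

(b) By the inverse function theorem, $\alpha$ is uniformly bi-Lipschitz on balls of a fixed radius about the points of $U'$. The images contain balls of a fixed radius. So $w=u^\alpha$ is well defined, and $|w-\mathrm{id}|\le K|u-\mathrm{id}|\circ\alpha$. Further,

$$Dw=(D\alpha\circ w)^{-1}(Du\circ\alpha)\,D\alpha,\qquad\det Dw=(\det Du)\circ\alpha\cdot\frac{\det D\alpha}{(\det D\alpha)\circ w}.$$

Hence $w$ is $K$-tame and $e_i(w)\le K\,e_i(u)\circ\alpha$. Cover $U'$ by boundedly many of the balls and change variables in each. ∎

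**Lemma A.3.** Let $f_0,f_1:\mathbb R^n\to[1/2,2]$ be measurable, and let $X$ be a bounded Lipschitz field with $\operatorname{div}X=f_0-f_1$. Put $f_t=(1-t)f_0+tf_1$, and suppose that the fields $b_t=X/f_t$ have Lipschitz constant at most $\Lambda$. Let $\psi$ be the inverse of the time one map of their flow. Then $(f_0\circ\psi)\det D\psi=f_1$, and

$$|D\psi|+|(D\psi)^{-1}|\le C,\qquad|\psi-\mathrm{id}|\le C|X|,\qquad\|D\psi-I\|_{L^2(A)}\le C\sup_t\|Db_t\|_{L^2(A')} .$$

Here $C=C(n,\Lambda)$, $A$ is any open set and $A'$ is its neighbourhood of radius $2\sup|X|$.

**Proof.** This is the method of Moser (1965). We have $\partial_tf_t+\operatorname{div}(f_tb_t)=0$. For a Lipschitz field the unique bounded solution of this equation is the image of $f_0$ under the flow. This gives the identity for the Jacobian. The first two estimates follow from Gronwall's inequality, using $|b_t(z)|\le2|X(x)|+\Lambda|z-x|$. The variational equation bounds $|D\psi-I|$ by $C$ times the integral of $|Db_t|$ along the trajectory. Minkowski's inequality and a change of variables give the last estimate. ∎

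**Lemma A.4** (Bogovskiĭ's operator, see Galdi (2011) and Costabel and McIntosh (2010)). Let $A_0$ be a compact subset of a bounded connected open set $A$. There is a linear map $f\mapsto X$, defined for functions supported in $A_0$ with integral zero, such that $X$ is supported in $A$, $\operatorname{div}X=f$ and

$$\|X\|_{H^1}\le C\|f\|_{L^2},\qquad\|X\|_{L^\infty}\le C\|f\|_{L^\infty},\qquad\|X\|_{C^1}\le C\|f\|_{C^{1/2}} .$$

**Lemma A.5** (Hirsch, Poénaru and Gromov, see Eliashberg and Mishachev (2002), Section 7.2). Let $V$ and $V'$ be manifolds of the same dimension. Let $A\subset V$ be empty or a closed region with smooth boundary, and suppose that no component of $V\setminus A$ has compact closure in $V$. Suppose that a fibrewise invertible bundle map $TV\to TV'$ is, near $A$, the differential of a smooth map. Then it is homotopic, through such bundle maps and relative to a neighbourhood of $A$, to the differential of an immersion $V\to V'$.

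In the second and third applications in Theorem 1, the condition on $V\setminus A$ holds because of the puncture.

**Lemma A.6.** Let $h_j$ and $k_j$ be admissible, with $H^1$ norms $O(a_j)$. If $h_j$ is bounded in $W^{1,\infty}$ and $k_j\to0$ in $W^{1,\infty}$, then

$$\mathcal E(h_j+k_j)=\mathcal E(h_j)+2q(h_j,k_j)+q(k_j)+o(a_j^2).$$

**Proof.** Let $E^*$ be $E$ minus its quadratic part. On bounded sets $|E^*_\zeta(x,\zeta)|\le\omega_1(|\zeta|)|\zeta|$, where $\omega_1$ is bounded and nondecreasing with $\omega_1(0+)=0$. Put $\zeta=(h_j,Dh_j)$, $\eta=(k_j,Dk_j)$ and $s_j=\sup|\eta|$. Then

$$|E^*(x,\zeta+\eta)-E^*(x,\zeta)|\le\omega_1(|\zeta|+|\eta|)\,(|\zeta|+|\eta|)\,|\eta| .$$

Where $|\zeta|\le s_j^{1/2}$, the first factor tends uniformly to zero. Elsewhere $|\eta|\le s_j^{1/2}|\zeta|$. In both cases the right side is $o(1)(|\zeta|^2+|\eta|^2)$, and integration gives the result. ∎

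**Lemma A.7.** For smooth data satisfying (I), problem (11) has a unique solution, and (12) holds.

**Proof.** The divergence maps $H_0^1$ onto the $L^2$ functions of mean zero, see Galdi (2011), and $q$ is coercive on its kernel. This gives existence, uniqueness and the first estimate.

The second estimate follows from the regularity theory of Agmon et al (1964), once ellipticity and the complementing condition are checked. Testing (I) with localized, rapidly oscillating divergence free fields gives

$$H_{FF}(x,x,I)[a\otimes\xi,a\otimes\xi]\ge2\nu|a|^2|\xi|^2\qquad\text{when }a\cdot\xi=0,$$

for all $x\in\bar\Omega$. So the system is elliptic, with the same weights as the Stokes system.

Consider a decaying solution $e^{i\xi'\cdot x'}(X(x_n),\pi(x_n))$, $\xi'\neq0$, of the homogeneous principal system in a half space, with frozen coefficients and $X(0)=0$. Multiply the equation by the conjugate of the field and integrate in $x_n$. The term with $\pi$ drops out, since the field is divergence free. After extension by zero, the Fourier transform and the inequality above give $X=0$. Then $\pi=0$, because $\xi'\ne0$. This is the complementing condition. ∎
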